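# Almost Envy-Free Schedules using Few Late Jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fair allocation of $n$ jobs, with processing times and deadlines, to $m$ machines that value the jobs differently. Jansen, Lassota, Tutas and Vetta showed that if every deadline must be met, then envy-freeness up to $k$ jobs (EF-$k$) cannot be guaranteed for any fixed $k$. We ask how many deadlines must be given up to restore it, assuming that some unfair schedule meets them all. We obtain four bounds that depend on $m$ alone.

1. If $m$ is a prime power and the valuations are monotone (all goods or all chores), then some EF-1 schedule rejects at most $4(m-1)$ jobs and finishes the others on time. For such $m$ and arbitrary valuations, the same bound gives EF-2.
2. For every $m$, with additive goods or additive chores, $4m^4$ rejections suffice for EF-1.
3. If late jobs are processed and valued rather than rejected, then for every $m$ and additive goods, $O(m^{1.525})$ late jobs suffice for EF-1.
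4. In the same setting, for every $m$ and additive mixed manna, $m-1$ late jobs suffice for proportionality up to one job.

Each guarantee can require $m-1$ late or rejected jobs. Thus the first bound is optimal within a factor of four, and the last is exact.

## 1 Introduction

A dispatcher has found a way to finish every job by its deadline, but the workers consider the assignment unfair. How many deadlines must the dispatcher sacrifice to satisfy them? For a platform that handles a long stream of rides or deliveries, it matters greatly whether the answer is a fraction of all jobs or a few jobs per worker.

Jansen, Lassota, Tutas and Vetta [15] give parameterized algorithms for maximin shares in this scheduling model. They close with two separate observations. The first is that their algorithms can accommodate the rejection of jobs at a penalty. The second is that envy-based fairness fails badly: with two machines, one long job and $n-1$ short jobs, no feasible allocation need be EF-$k$ for any $k\le n-2$.

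We put these observations together. In that example, a single rejection makes EF-1 possible. It is not clear that any bounded number suffices in general. Deadlines may be tight at arbitrarily many moments, and rejecting a job to placate one machine may make its owner envious, which forces another rejection. We show when this cascade can be avoided. First we describe the problem formally.

### 1.1 The Model

There are $m\ge2$ machines and a set $\mathcal J$ of $n$ jobs. Job $j$ has a processing time $p_j$ and a deadline $d_j$, both positive integers. Let $p_{\max}=\max_jp_j$. A set of jobs is *feasible* if one machine can process it while meeting all deadlines. **We assume throughout that $\mathcal J$ can be partitioned into $m$ feasible sets.**

Machine $i$ has a valuation $v_i:2^{\mathcal J}\to\mathbb R$. We speak of *goods* if all $v_i$ are nondecreasing and of *chores* if all are nonincreasing. A valuation is *additive* if $v_i(S)=\sum_{j\in S}v_i(j)$. *Additive mixed manna* means additive valuations with integer job values of either sign. In that case let $v_{\max}=\max_{i,j}|v_i(j)|$.

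An *allocation* is a tuple $(A_1,\dots,A_m)$ of disjoint bundles. It is *feasible* if every bundle is feasible, and *complete* if the bundles cover $\mathcal J$. A deadline can be given up in two ways.

* A feasible allocation *rejects* the jobs outside its bundles. As in [15, Section 7], these jobs count for none of the $m$ machines.
* A complete allocation has *at most $k$ late jobs* if deleting at most $k$ jobs makes it feasible. Late jobs are processed last and count for the machine that receives them.

An allocation is *EF-$k$* if, for all machines $i$ and $l$, some set $X$ of at most $k$ jobs satisfies
$$v_i(A_i\setminus X)\ge v_i(A_l\setminus X).$$
For additive valuations, it is *PROP-1* if every machine $i$ can reach the value $v_i(\mathcal J)/m$ by adding or removing at most one job.

### 1.2 Our Results

We collect the results in two meta-theorems. The first contains the upper bounds.

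**Meta-Theorem 1.** *Suppose the jobs can be partitioned into $m$ feasible sets.*

1. *Let $m$ be a prime power. For arbitrary valuations, some feasible EF-2 allocation rejects at most $4(m-1)$ jobs. For goods or chores, some feasible EF-1 allocation does so.*
2. *For every $m$, with additive goods or additive chores, some feasible EF-1 allocation rejects at most $4m^4$ jobs.*
3. *Let $q$ be the largest prime power with $q\le m$. For additive goods, some complete EF-1 allocation has at most $(12(m-q)+4)(m-1)=O(m^{1.525})$ late jobs.*
4. *For every $m$ and additive mixed manna, some complete PROP-1 allocation has at most $m-1$ late jobs. It can be computed in polynomial time from any complete feasible allocation.*

*The EF-1 bounds in (1) and (2) also hold for complete allocations, with late jobs in place of rejected jobs.*

The second shows that a linear number of sacrifices is unavoidable.

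**Meta-Theorem 2.** *For all $m\ge2$ and $k\ge1$, there are instances with identical additive valuations in which EF-$k$ and PROP-1 each require at least $m-1$ late or rejected jobs. This holds both for goods and for chores.*

Thus, for prime powers, the worst-case cost of EF-1 is $\Theta(m)$ deadlines, and settling for EF-$k$ saves at most a factor of four. For other $m$, the order of growth remains open. Parts (1)–(3) are existence results.

### 1.3 Related Work

Without deadlines, complete EF-1 allocations exist for goods by Lipton et al. [20] and for chores by Bhaskar et al. [6]. We use both of their envy-cycle procedures.

Under scheduling constraints the empty allocation is envy-free, so fairness must be paired with a limit on waste. Li et al. [18] combine EF-1 with approximate efficiency, and Borst et al. [9] compare EF-1 interval schedules with the optimum without fairness. Other work requires that no machine envies the rejected items in a suitable sense [5, 19], or that no rejected item can be added to a bundle [10, 13]. Under conflict constraints, the latter requirement is compatible with EF-1 for two agents with monotone valuations, but not always for three [13]. These requirements do not directly limit how many jobs are lost. We know of no earlier bound independent of $n$ for our question with three or more machines.

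The closest methods come from multi-layered cake cutting, introduced by Hosseini et al. [12]. Igarashi and Meunier [14] use Volovikov's theorem [23] and Gale's averaging trick [11] to find an envy-free division among a prime-power number of agents. We follow this strategy, viewing a schedule as a cake with $m$ layers. Two obstacles prevent a direct application of their theorem. Their $m-1$ knives each cut every layer, and so may cut $m(m-1)$ jobs. Moreover, discarding the cut jobs can destroy EF-1, since one bundle may lose many of them.

To overcome the second obstacle we use the constraint method of Blagojević, Frick and Ziegler [8]. Related ideas appear in constrained necklace splitting [16] and in the rounding of continuous divisions by Bilò et al. [7]. Recent work on balanced allocations [24] also applies equivariant topology to partial allocations for a prime-power number of agents. See also [25] on equitable partitions under constraints.

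## 2 Overview

We start with any schedule that meets all deadlines and call its $m$ job sequences *tracks*. Each bundle follows one track at a time. At a *handover*, two bundles exchange tracks, which damages at most two jobs. Section 3 shows that, for prime powers $m$, equalizing one continuous statistic across the bundles costs $m-1$ handovers.

Section 4 contains the main argument. We let jobs fade continuously into and out of bundles, and we equalize two statistics. The first is the demand for a bundle, which gives envy-freeness for the faded bundles. The second vanishes exactly when a bundle has at most one fading job. We arrange that fewer than $2m$ jobs fade at once, so this statistic vanishes on some bundle and hence on all of them. Rounding then gives EF-1. Two statistics cost $2(m-1)$ handovers, and therefore at most $4(m-1)$ jobs.

Section 5 uses additivity to handle every $m$. Section 6 treats proportionality and maximin shares without topology. Section 7 proves the lower bound, and Section 8 gives extensions.

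## 3 Schedules with few handovers

Fix a complete feasible allocation, and process each bundle in order of deadlines without idle time. Job $j$ then has a track $\tau(j)\in[m]$ and a *slot* $I_j=[s_j,c_j)\subseteq[0,H)$ with integer endpoints and $c_j\le d_j$. We call this the *reference timetable*. Any set of jobs with pairwise disjoint slots is feasible.

Label the new bundles by $[m]$; they will be matched to machines later. For $B\subseteq[m]$, let $\mathrm{Sym}(B)$ be the group of permutations of $[m]$ that fix everything outside $B$. A *rota on $B$* is a right-continuous step function $\pi:[0,H)\to\mathrm{Sym}(B)$ with finitely many jumps. At time $t$, bundle $\pi(t)(a)$ holds track $a$.

The distance between two permutations is the least number of transpositions turning one into the other. The *cost* of a rota is the sum of these distances over its jumps, that is, its number of handovers. The distance is invariant under left and right multiplication, so pointwise products satisfy
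$$\operatorname{cost}(\sigma\pi)\le\operatorname{cost}(\sigma)+\operatorname{cost}(\pi).$$
Let $R_r(B)$ be the space of rotas on $B$ of cost at most $r$. Its metric is the length of time during which two rotas differ. The group $\mathrm{Sym}(B)$ acts on it by left multiplication.

Let $x_{bj}(\pi)$ be the fraction of $I_j$ during which bundle $b$ holds track $\tau(j)$, and write $x_b=(x_{bj})_{j\in\mathcal J}$. These fractions are continuous in $\pi$, and
$$\sum_bx_{bj}(\pi)=1,\qquad x_{g(b)}(g\pi)=x_b(\pi)\quad\text{for every permutation }g.$$
Multiplying $\pi$ on the left by a rota on $B$ changes neither $x_b$ for $b\notin B$ nor $\sum_{b\in B}x_b$. Job $j$ is *split* if $x_{bj}<1$ for all $b$.

**Lemma 1.** *A rota of cost at most $r$ splits at most $2r$ jobs. If $0<\varepsilon\le1/(2p_{\max})$, then the sets $\{j:x_{bj}>1-\varepsilon\}$, $b\in[m]$, are disjoint, and each consists of jobs with pairwise disjoint slots.*

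*Proof.* A job is split only if its track takes part in a handover during its slot. A handover involves two tracks, each running at most one job. This proves the first claim.

The sets are disjoint because $1-\varepsilon\ge1/2$. If two jobs have overlapping slots, then they lie on different tracks and overlap for at least one unit of time. A bundle holds one track at a time, so it misses at least half a unit of one of them. Its fraction of that job is at most $1-1/(2p_{\max})$. ∎

Next we show that one additional handover is enough to contract the space of rotas. The proof uses the standard operation of deleting a point from its cycle. Filtrations by transposition length are also studied in the homology of symmetric groups [22].

**Lemma 2.** *The inclusion $R_r(B)\to R_{r+1}(B)$ is homotopic to a constant map.*

*Proof.* For $a\in B$ and $\alpha\in\mathrm{Sym}(B)$, put $\partial_a\alpha=(a\ \ \alpha(a))\,\alpha$, where $(a\ a)$ is the identity. Then $\partial_a\alpha$ is within distance one of $\alpha$. It fixes $a$ and every fixed point of $\alpha$.

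The map $\partial_a$ does not increase distances. It suffices to compare $\alpha$ with $\kappa\alpha$ for a transposition $\kappa$.

* If $\kappa$ fixes $a$, then $\partial_a(\kappa\alpha)=\kappa\,\partial_a\alpha$.
* If $\kappa=(a\ b)$ and $\alpha(a)\in\{a,b\}$, then $\partial_a(\kappa\alpha)=\partial_a\alpha$.
* If $\kappa=(a\ b)$ and $c=\alpha(a)\notin\{a,b\}$, then $\partial_a(\kappa\alpha)=(b\ c)\,\partial_a\alpha$.

For $u\in[0,H]$, let $h_u(\pi)$ equal $\partial_a(\pi(t))$ at times $t<u$ and $\pi(t)$ at times $t\ge u$. This is jointly continuous in $u$ and $\pi$. The jump at $u$ grows by at most one, and no other jump grows. Thus $h_u$ maps $R_r(B)$ into $R_{r+1}(B)$. Furthermore, $h_0(\pi)=\pi$, while $h_H(\pi)$ lies in $R_r(B)$ again and fixes $a$ at all times.

Concatenate these homotopies over all $a\in B$. At the end, every rota has become the constant identity rota. ∎

For a finite group $G$, let $E_r$ be the join of $r+1$ copies of $G$. Its vertex set is $\{0,\dots,r\}\times G$, and its simplices are the sets of vertices with distinct first coordinates. It is pure $r$-dimensional and $(r-1)$-connected, and $G$ acts freely on it [21]. A *$G$-map* is a continuous map that commutes with the action.

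**Lemma 3.** *For every subgroup $G$ of $\mathrm{Sym}(B)$ and every $r\ge0$, there is a $G$-map $\varphi:E_r\to R_r(B)$.*

*Proof.* For $r=0$, send each $g\in G$ to the constant rota $g$. The complex $E_{r+1}$ consists of one cone over $E_r$ for each $g\in G$, and these cones meet only in their base. By Lemma 2, a map $E_r\to R_r(B)$ extends over the cone of the identity element, with values in $R_{r+1}(B)$. Extend to the other cones by $\varphi(g\xi)=g\varphi(\xi)$. The extensions agree on the base by induction. ∎

We need the following case of Volovikov's theorem. Let $W=\{z\in\mathbb R^G:\sum_gz_g=0\}$, on which $G$ acts by translating coordinates.

**Theorem 4** ([23]; see [21, Section 6.2]). *Let $G=(\mathbb Z_\rho)^e$ with $\rho$ prime, let $k\ge1$, and let $r=k(|G|-1)$. Every $G$-map $E_r\to W^k$ has a zero.*

For linear statistics, the restriction to prime powers can be removed by Alon's factorization argument [2].

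**Lemma 5.** *Let $\pi$ be a rota, let $\emptyset\ne B\subseteq[m]$, and let $w_1,\dots,w_k\in\mathbb R^{\mathcal J}$. There is a rota $\sigma$ on $B$ of cost at most $k(|B|-1)$ such that, for each $h$, the number $w_h\cdot x_b(\sigma\pi)$ is the same for all $b\in B$.*

*Proof.* We use induction on $|B|$, the case $|B|=1$ being trivial. Let the prime $\rho$ divide $|B|$. Partition $B$ into $\rho$ equal blocks, and let $G\cong\mathbb Z_\rho$ be a subgroup of $\mathrm{Sym}(B)$ that shifts the blocks cyclically.

For $\xi\in E_{k(\rho-1)}$ and each $h$, record the sum of $w_h\cdot x_b(\varphi(\xi)\pi)$ over each block, minus the mean of these sums. This is a $G$-map to $W^k$. At a zero, all blocks have equal sums. Now apply induction within each block in turn. The total cost is at most
$$k(\rho-1)+\rho k(|B|/\rho-1)=k(|B|-1).\qquad∎$$

## 4 EF-1 with $4(m-1)$ rejections for prime powers

We now pass from fractions of jobs to whole jobs. The next lemma also permits $k$ linear side conditions. They are needed only in Section 5, so the reader may first take $k=0$.

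**Lemma 6.** *Let $\pi$ be a rota, and let $B\subseteq[m]$ have prime-power size $q$. Let $v_1,\dots,v_q$ be arbitrary valuations, let $w_1,\dots,w_k\in\mathbb R^{\mathcal J}$ with $k\ge0$, and let $0<\varepsilon\le1/2$.*

*There are a rota $\sigma$ on $B$ of cost at most $(k+2)(q-1)$, a bijection $\beta:[q]\to B$, and sets $N_b\subseteq A_b$ with $|A_b\setminus N_b|\le1$ for $b\in B$, such that the following hold for $x=x(\sigma\pi)$ and every $b\in B$.*

* *(a) $\{j:x_{bj}=1\}\subseteq A_b\subseteq\{j:x_{bj}>1-\varepsilon\}$.*
* *(b) For every $i\in[q]$,*
$$\max\{v_i(N_{\beta(i)}),v_i(A_{\beta(i)})\}\ge\min\{v_i(N_b),v_i(A_b)\}.$$
* *(c) For every $h\in[k]$, the number $w_h\cdot x_b$ is within $\varepsilon$ of its mean over $B$.*

*Proof.* Identify $B$ with a group $G=(\mathbb Z_\rho)^e$ acting on itself by translation. Put $r=(k+2)(q-1)$ and take $\varphi$ from Lemma 3. For $\xi\in E_r$, write $x(\xi)=x(\varphi(\xi)\pi)$, keeping only the rows in $B$. Let $F(\xi)\in W^k$ list the deviations of the numbers $w_h\cdot x_b(\xi)$ from their means. Both $x$ and $F$ are $G$-maps. All distances between vectors below are in the maximum norm.

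**Step 1: the side conditions leave $2q-2$ dimensions.** Subdivide $E_r$ barycentrically, at least once, until on each simplex $x$ varies by less than $\varepsilon/6$ and $F$ by less than $\varepsilon/2$. The vertices of any simplex lie in distinct orbits, because they are barycentres of faces of distinct dimensions. Let $\tilde x$ agree with $x$ on the vertices and be linear on each simplex. It is a $G$-map with $\|\tilde x-x\|<\varepsilon/6$.

At one vertex of each orbit, choose a generic value $\tilde F\in W^k$ within $\varepsilon/2$ of $F$. Extend $\tilde F$ to all vertices using the free action, and then linearly to all simplices. This gives a $G$-map with $\|\tilde F-F\|\le\varepsilon$.

The values at the vertices of an $r$-simplex were chosen independently, so by genericity they span $W^k$. The zero set of $\tilde F$ in that simplex is therefore empty or a polytope of dimension at most $r-k(q-1)=2q-2$. Hence $Z=\tilde F^{-1}(0)$ is a finite union of such polytopes, and $\tilde x$ is affine on each. If $k=0$, we simply have $Z=E_r$.

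**Step 2: at most $2q-2$ jobs fade at once.** Consider a set $P$ of $2q-1$ pairs $(b,j)\in B\times\mathcal J$ whose jobs are distinct. By Step 1,
$$K_P=\{(\tilde x_{bj}(\xi))_{(b,j)\in P}:\xi\in Z\}$$
is a compact set of measure zero in $\mathbb R^{2q-1}$. There are finitely many sets $P$. We can thus choose thresholds $\lambda_j\in(1-2\varepsilon/3,\,1-\varepsilon/3)$ such that $(\lambda_j)_{(b,j)\in P}\notin K_P$ for every $P$. Choose $\eta\in(0,\varepsilon/6)$ smaller than the distance from each of these points to its set $K_P$. Define
$$y_{bj}=\min\left\{1,\ \max\left\{0,\ \frac{\tilde x_{bj}-\lambda_j}{\eta}\right\}\right\}.$$
The thresholds do not depend on $b$, so $y$ is a $G$-map. Our choices ensure that
$$x_{bj}=1\ \Rightarrow\ y_{bj}=1,\qquad y_{bj}>0\ \Rightarrow\ x_{bj}>1-\varepsilon.\tag{1}$$

Say that job $j$ is *fading* in bundle $b$ if $0<y_{bj}<1$. By (1), a job fades in at most one bundle. A fading pair satisfies $|\tilde x_{bj}-\lambda_j|<\eta$. By the choice of $\eta$, there are at most $2q-2$ fading pairs at any point of $Z$.

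**Step 3: two statistics.** The first statistic is
$$\psi_b=\sum_{\{j,j'\}\subseteq\mathcal J,\ j\ne j'}y_{bj}(1-y_{bj})\,y_{bj'}(1-y_{bj'}).$$
It vanishes exactly when at most one job is fading in $b$.

For the second, let $V_{ib}$ be the expected value under $v_i$ of a random set containing each job $j$ independently with probability $y_{bj}$. Fix $\gamma>0$ smaller than every nonzero difference $|v_i(S)-v_i(S')|$. Let $z_{ib}$ be proportional to
$$\max\{0,\ V_{ib}-\max_{b'\in B}V_{ib'}+\gamma\},$$
normalized so that $\sum_bz_{ib}=1$. The normalizing sum is at least $\gamma$, so $z$ is continuous. The *demand* for bundle $b$ is $\delta_b=\sum_iz_{ib}$, and the mean demand is one.

**Step 4: equalization.** Let $\bar\psi$ be the mean of the $\psi_b$. Then
$$\bigl(\tilde F,\ (\psi_b-\bar\psi)_{b\in B},\ (\delta_b-1)_{b\in B}\bigr)$$
is a $G$-map $E_r\to W^{k+2}$. By Theorem 4 it has a zero $\xi$. At this point, put
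$$\sigma=\varphi(\xi),\qquad N_b=\{j:y_{bj}=1\},\qquad A_b=\{j:y_{bj}>0\}.$$
Property (a) follows from (1), and (c) follows from $\tilde F(\xi)=0$.

Since $\xi\in Z$, there are fewer than $2q$ fading pairs. Some bundle therefore has $\psi_b=0$. All the $\psi_b$ are equal, so they all vanish, and $|A_b\setminus N_b|\le1$ for every $b$. In particular, $V_{ib}$ is a convex combination of $v_i(N_b)$ and $v_i(A_b)$.

Finally, $z$ is doubly stochastic. By Birkhoff's theorem, there is a bijection $\beta$ with $z_{i\beta(i)}>0$ for all $i$. Thus $V_{i\beta(i)}>V_{ib}-\gamma$ for all $i$ and $b$. So the left side of (b) exceeds the right side minus $\gamma$. Both sides are values of $v_i$, and the choice of $\gamma$ gives (b). ∎

We next turn rejected jobs into late jobs. We use the *rotation step* of Lipton et al. [20]: while the envy graph contains a cycle, pass the bundles along it. No machine's value decreases, and at the end some bundle is envied by nobody.

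**Lemma 7** (after [6, 20]). *Let $(A_1,\dots,A_m)$ be a feasible allocation that rejects at most $k$ jobs.*

* *(i) Suppose the jobs are goods, and fix $\theta_1,\dots,\theta_m\in\mathbb R\cup\{-\infty\}$. Assume that for all $i,l$ there is a set $X$ with $|X|\le1$ and*
$$v_i(A_l\setminus X)\le\max\{v_i(A_i),\theta_i\}.\tag{2}$$
*Then some complete allocation with at most $k$ late jobs has the same property. When all $\theta_i=-\infty$, this property is EF-1.*
* *(ii) Suppose the jobs are chores and the allocation is EF-1. Then some complete allocation with at most $k$ late jobs is EF-1.*

*Proof.* We add the rejected jobs one at a time, and otherwise only permute whole bundles. Deleting the added jobs thus restores feasibility.

For (i), perform a rotation step and add the next job to an unenvied bundle. No machine's value decreases, and (2) holds for the enlarged bundle when $X$ consists of the new job.

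For (ii), let each machine point to the owner of one of its favourite bundles. Rotate along a cycle of pointers, which may be a loop. This preserves EF-1, and a machine on the cycle now envies nobody. Give it the next job. Removing that job ends any envy it has, and its bundle has become no more attractive to the others. ∎

**Theorem 8.** *Let $m$ be a prime power. For arbitrary valuations, some feasible EF-2 allocation rejects at most $4(m-1)$ jobs. For goods or chores, this allocation is EF-1, and there is also a complete EF-1 allocation with at most $4(m-1)$ late jobs.*

*Proof.* Apply Lemma 6 with the constant identity rota, $B=[m]$, $k=0$ and $\varepsilon=1/(2p_{\max})$. Give $A_{\beta(i)}$ to machine $i$. By (a) and Lemma 1, this is a feasible allocation that rejects only split jobs. The rota has cost at most $2(m-1)$, so there are at most $4(m-1)$ of these.

By (b), any envy disappears after removing at most one job from each of the two bundles. For goods, (b) reads $v_i(A_{\beta(i)})\ge v_i(N_b)$. For chores, it reads $v_i(N_{\beta(i)})\ge v_i(A_b)$. Both give EF-1, and Lemma 7 gives the last claim. ∎

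## 5 EF-1 for any number of machines

For general $m$ we rely on Lemma 5, which equalizes linear statistics but ignores the value lost in split jobs. We absorb this loss using the jobs that matter most to each machine.

**Theorem 9.** *For every $m$, with additive goods or additive chores, some feasible EF-1 allocation rejects at most $4m^4$ jobs. There is also a complete EF-1 allocation with at most $4m^4$ late jobs.*

*Proof.* Put $D=4m(m-1)$. If $n<mD$, reject every job. Otherwise, let $T_i$ consist of the $mD$ jobs with the largest values of $|v_i(j)|$. Put $T=\bigcup_iT_i$ and $\theta_i=v_i(\mathcal J\setminus T)/m$.

Apply Lemma 5 with $B=[m]$ and two vectors for each $i$: the indicator vector of $T_i$, and the vector $v_i$ with its entries in $T$ set to zero. We obtain a rota of cost at most $2m(m-1)$, which splits at most $D$ jobs. It satisfies
$$\sum_{j\in T_i}x_{bj}=D,\qquad\sum_{j\notin T}v_i(j)x_{bj}=\theta_i\qquad\text{for all }i,b.$$
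The sets $U_b=\{j:x_{bj}=1\}$ are disjoint and feasible. We claim that
$$|v_i(U_b\setminus T)|\le|\theta_i|\le|v_i(U_b)|.\tag{3}$$
The first inequality is immediate, as all job values have the same sign. For the second, suppose that $D'$ split jobs lie outside $T$. At most $D-D'$ split jobs lie in $T_i$, so $U_b$ contains at least $D'$ jobs of $T_i$. Each of these is at least as large in absolute value as any job outside $T$. They therefore compensate for the $D'$ split jobs, which proves (3).

For each $b$, form a chain of sets that changes by one job at each step. For goods, it grows from $U_b\setminus T$ to $U_b$. For chores, it shrinks from $U_b$ to $U_b\setminus T$. In both cases every $v_i$ is nondecreasing along the chain. By (3), it starts at a value of at most $\theta_i$ and ends at a value of at least $\theta_i$.

Give each machine the first set of a different chain. Repeatedly perform a rotation step and choose an unenvied bundle. If this bundle is at the end of its chain, stop. Otherwise advance it by one step. No machine's value ever decreases. When we stop, every machine $i$ has value at least $\theta_i$, since it does not envy the chosen bundle.

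Let $S_b$ be the current set of chain $b$. Let $S_b^-$ be its predecessor, or $S_b$ itself if the chain never advanced. If machine $i$ holds $S_{\beta(i)}$, then
$$v_i(S_{\beta(i)})\ge v_i(S_b^-)\qquad\text{for every }b.$$
Indeed, either $v_i(S_b^-)\le\theta_i$ because the chain never advanced, or $S_b^-$ was unenvied when it last advanced.

For goods, allocate $S_{\beta(i)}$ to machine $i$. For chores, allocate $S^-_{\beta(i)}$. The displayed inequality gives EF-1 in both cases. At most $D+|T|\le D(1+m^2)\le4m^4$ jobs are rejected. Lemma 7 gives the second claim. ∎

For goods, the bound improves substantially if late jobs still count. We apply Lemma 6 to most of the machines and use its side conditions to protect the rest.

**Theorem 10.** *Let $q\le m$ be a prime power, and put $\Delta=m-q$. For additive goods, some complete EF-1 allocation has at most $(12\Delta+4)(m-1)$ late jobs. In particular, $O(m^{1.525})$ late jobs suffice.*

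*Proof.* If $n<m$, give each machine at most one job. Otherwise, let $T_i$ now consist of the $m-1$ most valuable jobs for machine $i$, and put $\theta_i=v_i(\mathcal J\setminus T_i)/m$. The *two vectors of machine $i$* are the indicator vector of $T_i$ and the vector $v_i$ with its entries in $T_i$ set to zero.

Call bundle $b$ *light for $i$* if
$$\sum_{j\in T_i}x_{bj}\le\frac{m-1}{m}+\varepsilon\qquad\text{and}\qquad\sum_{j\notin T_i}v_i(j)x_{bj}\le\theta_i+\varepsilon,$$
where $0<\varepsilon\le\min\{1/(2m),1/(2p_{\max})\}$. In that case, any set $A\subseteq\{j:x_{bj}>1-\varepsilon\}$ avoids $T_i$ and satisfies $v_i(A)\le(\theta_i+\varepsilon)/(1-\varepsilon)$. There are finitely many sets of jobs, so we may fix $\varepsilon$ small enough that this implies
$$v_i(A)\le\theta_i.\tag{4}$$

**Step 1: $\Delta$ bundles that are light for everyone.** Apply Lemma 5 with $B=[m]$ and the two vectors of every machine. This gives a rota $\pi^\circ$ of cost at most $2m(m-1)$ in which each bundle receives exactly a $1/m$ share of each vector.

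Write $\pi^\circ$ as an initial permutation followed by at most $2m(m-1)$ timed exchanges of two tracks. Each exchange involves two bundles. Let $C$ consist of the $\Delta$ bundles involved in the fewest exchanges. At most $4\Delta(m-1)$ exchanges involve $C$.

Let $\pi$ start from the same permutation and perform only these exchanges of tracks. By induction over the exchanges, every bundle in $C$ always holds the same track under $\pi$ as under $\pi^\circ$. These bundles thus keep their exact shares and are light for every machine. The bundles in $B=[m]\setminus C$ receive a $1/m$ share of each vector on average.

**Step 2: the other $q$ bundles.** Apply Lemma 6 to $\pi$ and $B$, with the valuations of machines $1,\dots,q$ and the $2\Delta$ vectors of machines $q+1,\dots,m$. Give $A_{\beta(i)}$ to machine $i\le q$. Give the sets $A_b=\{j:x_{bj}=1\}$, $b\in C$, to the other machines in any order.

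By Lemma 1, this is a feasible allocation. The number of rejected jobs is at most
$$2\bigl(4\Delta(m-1)+(2\Delta+2)(q-1)\bigr)\le(12\Delta+4)(m-1).$$
It satisfies (2) for every machine $i$ and bundle $b$:

* If $i\le q$ and $b\in B$, use Lemma 6(b).
* If $b\in C$, then $b$ is light for $i$ by Step 1, and (4) applies.
* If $i>q$ and $b\in B$, then $b$ is light for $i$ by Lemma 6(c), and (4) applies.

**Step 3: completion.** Lemma 7(i) gives a complete allocation $(A'_1,\dots,A'_m)$ that satisfies (2) and the required bound on late jobs. Suppose that $v_i(A'_i)<\theta_i$. By (2), each of the other $m-1$ bundles is worth at most $\theta_i$ to machine $i$ after at most one job is removed. The removed jobs together are worth at most $v_i(T_i)$. Hence
$$v_i(\mathcal J)<m\theta_i+v_i(T_i)=v_i(\mathcal J),$$
a contradiction. So $v_i(A'_i)\ge\theta_i$ for all $i$, and (2) is EF-1.

Finally, Baker, Harman and Pintz [4] proved that $[m-m^{0.525},m]$ contains a prime for all sufficiently large $m$. We may therefore take $\Delta=O(m^{0.525})$. ∎

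## 6 Proportionality and maximin shares with $m-1$ late jobs

In this section the valuations are additive mixed manna, and $\mu_i=v_i(\mathcal J)/m$. To lose only one deadline per handover, we change the clock. Number the jobs so that $c_1\le\dots\le c_n$ in the reference timetable. Rotas are now defined on $[0,n)$, and $x_{bj}$ is the fraction of $[j-1,j)$ during which $b$ holds track $\tau(j)$.

We first find a fractional solution, using envy-free matchings in the sense of [1].

**Lemma 11.** *In polynomial time we can find a rota of cost at most $m-1$ such that, after relabelling the bundles, $v_i\cdot x_i\ge\mu_i$ for every machine $i$.*

*Proof.* Start with the identity rota. We maintain equally many *active* machines and bundles, such that each active machine $i$ values the active bundles at $\mu_i$ or more on average. Join active machine $i$ to active bundle $b$ if $v_i\cdot x_b\ge\mu_i$. Every active machine then has a neighbour.

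Suppose some active bundle $b$ has no neighbour, and take an active bundle $b'$ that has one. Exchange the roles of $b$ and $b'$ during $[0,u)$, at a cost of at most one. The maximum of $v_i\cdot x_b-\mu_i$ over active machines is negative at $u=0$ and nonnegative at $u=n$. Take the first $u$ at which it is zero, and give $b$ to a machine attaining the maximum. The other active machines $i$ value $b$ at most $\mu_i$, so deactivating this pair preserves the invariant.

Otherwise, compute a maximum matching. If it is perfect, we are done. If not, consider the machines reachable by alternating paths from one unmatched bundle. There is at least one, and all are matched. No other active machine is adjacent to their partners. Assigning and deactivating these pairs preserves the invariant at no cost.

The first case needs at least two active bundles, so it occurs at most $m-1$ times. The functions of $u$ involved are piecewise linear, with at most $n+m$ pieces and integer slopes of absolute value at most $v_{\max}$. Each occurrence multiplies a common denominator of the jump times and the $\mu_i$ by at most $v_{\max}$. All numbers thus have polynomial length. ∎

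The rounding step follows [3, 17].

**Lemma 12.** *Given $x$ from Lemma 11, in polynomial time we can find a complete PROP-1 allocation in which machine $i$ receives job $j$ only if $x_{ij}>0$.*

*Proof.* Take a vertex $x'$ of the polytope of complete fractional allocations that are supported within $x$ and satisfy $v_i\cdot x'_i\ge\mu_i$ for all $i$. Consider its support graph on machines and jobs. On each component, $x'$ is a vertex of a system with one constraint per node, besides nonnegativity. So each component has at most as many edges as nodes. We may thus orient the edges so that every node has at most one incoming edge.

Keep the integrally assigned jobs. A fractional job $j$ has degree at least two, so it has an outgoing edge. If it has an incoming edge from a machine $i$ with $v_i(j)\ge0$, give it to $i$. Otherwise assign it along an outgoing edge.

Relative to $x'$, a machine can lose value only on the job at its incoming edge. Adding or removing that job repairs the loss. ∎

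**Lemma 13.** *Suppose a rota has cost at most $r$, and a complete allocation puts job $j$ in bundle $b$ only if $x_{bj}>0$. Then the allocation has at most $r$ late jobs.*

*Proof.* For each $j$, choose $t_j\in[j-1,j)$ at which the bundle receiving $j$ holds track $\tau(j)$. We can pass through the permutations at times $t_1,\dots,t_n$ using at most $r$ exchanges of two tracks. Scan the jobs in order, performing these exchanges between scans. At each exchange we will mark at most one unscanned job as late.

The *load* of a bundle is the total processing time of its scanned, unmarked jobs. Let $f_a$ be the reference start time of the first unscanned, unmarked job on track $a$, or $\infty$ if there is none. We maintain two invariants:

* the holder of track $a$ has load at most $f_a$;
* every load is at most $c_j$, for every unscanned job $j$.

Scanning a marked job changes no load. When an unmarked job $j$ is scanned, its bundle has load at most $s_j$. The job therefore finishes by $c_j\le d_j$, and both invariants persist.

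Now suppose tracks $a$ and $a'$ are exchanged, with $f_a\le f_{a'}$. The bundle moving to $a'$ has load at most $f_a\le f_{a'}$. If $f_a$ is finite, mark the job $j$ that defines it. The new value of $f_a$ is at least $c_j$, which bounds the load of the bundle moving to $a$. So the invariants hold again, and every unmarked job is on time. ∎

The maximin share $\mathrm{MMS}_i$ of [15] is the largest value that machine $i$ can secure for the worst bundle of a complete feasible allocation. It is at most $\mu_i$. The three lemmas therefore give the following theorem.

**Theorem 14.** *For additive mixed manna, any complete feasible allocation can be turned in polynomial time into a complete PROP-1 allocation with at most $m-1$ late jobs. In it, every machine $i$ receives value at least $\mathrm{MMS}_i-v_{\max}$.*

## 7 Lower Bounds

We prove Meta-Theorem 2 by extending the two-machine example of [15, Section 8].

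**Theorem 15.** *For all $m\ge2$ and $k\ge1$, there is an instance with one deadline and identical additive valuations in which no allocation with at most $m-2$ late or rejected jobs is EF-$k$ or PROP-1. The jobs may be taken to be goods or to be chores.*

*Proof.* Take $m-1$ long jobs of length $L$ and value $0$, and $L$ short jobs of length $1$. The short jobs all have value $1$ for goods, or all have value $-1$ for chores. Every deadline is $L$. Placing the short jobs together gives a complete feasible allocation.

Suppose at most $m-2$ jobs are late or rejected. Then some long job is on time. Its machine finishes no short job on time, so it holds at most $m-2$ short jobs. At least $L-m+2$ short jobs are on time, so another machine holds at least $(L-m+2)/(m-1)$ of them.

For large $L$ these counts differ by more than $k$, which rules out EF-$k$. The first count is also below $L/m-1$, and the second is above $L/m+1$. This rules out PROP-1 for goods and for chores, respectively. ∎

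## 8 Extensions to release dates and groups

Theorems 8–10 use only the reference timetable, and every job that is neither late nor rejected can keep its original slot. They therefore remain valid when jobs have integer release dates. They also apply to the independently scheduled groups of [15], by placing the timetables of the groups one after another. The bounds then hold in total over all groups.

Fixed intervals are another special case. If $m$ is a prime power, then every $m$-colourable interval graph of goods or of chores has an EF-1 allocation into $m$ independent sets that omits at most $4(m-1)$ vertices.

Three questions remain open. Does a linear number of rejections suffice for every $m$? Can EF-2 in Theorem 8 be improved to EF-1 for mixed manna? And, given a feasible schedule, can an EF-1 allocation with few rejections be found in time polynomial in both $n$ and $m$?
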